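\documentclass[11pt]{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}

\title{Generalization of Contracting Optimizers \\ Through Switching the Training Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Kozachkov, Wensing and Slotine: Riemannian contraction at rate $\lambda$ makes an optimizer uniformly stable, with constant $\mathcal{O}(1/\lambda n)$ for $n$ training examples. The proof trains on one data set, switches to a neighboring one at time $s$, and differentiates the final model with respect to $s$. This is the classical interpolation of Alekseev and Gr\"obner. It reduces the theorem to one monotone quadratic form and the chain rule, with no geodesics, Riemannian path lengths or robustness lemma. The same switch proves the stochastic, discrete-time theorem. The original constants are recovered in both cases.
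\end{abstract}

\section{Introduction}

A learning algorithm generalizes when no single training example has much influence on its output. Kozachkov, Wensing and Slotine \cite{kws} showed that this holds for optimizers that are contracting in a Riemannian metric, whether or not the loss is convex. Their proof treats the replaced example as a disturbance and then quotes a robustness theorem for contracting systems. The work lies in that theorem, which follows the Riemannian distance between a disturbed and an undisturbed trajectory over time.

Here we prove their result from the definition of contraction. The simplification comes from one observation: \emph{the metric and the disturbance never need to appear in the same calculation}. We use the metric once, to bound the sensitivity of ordinary training to its starting point. The replaced example is then handled in Euclidean space.

\subsection{Related Work}

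Uniform stability was introduced by Bousquet and Elisseeff \cite{be} and applied to stochastic gradient descent by Hardt, Recht and Singer \cite{hrs}. The results reproved here are Theorems 3 and 4 of \cite{kws}, in the numbering of the January 2022 preprint. Later work has applied this approach to modular systems \cite{ps}, measured contraction through the loss \cite{yc}, and replaced contraction by dissipativity \cite{fabiani}. The robustness theorem used in \cite{kws} goes back to Lohmiller and Slotine \cite{ls}. We compare its proofs with ours in Section~\ref{sec:comparison}.

Both of our ingredients are classical. The monotone quadratic form is the basic computation of contraction analysis \cite{ls}; see also Pham's elementary treatment \cite{pham}. Differentiating in a switching time is the usual proof of the nonlinear variation of constants formula of Alekseev and Gr\"obner \cite{alekseev}, \cite[Section I.14]{hnw}. The closest antecedent in method is Brauer's use of that formula to study the stability of perturbed systems \cite{brauer}. It has also been used for stochastic approximation \cite{tb} and diffusions \cite{dms}. Its discrete form is the telescoping sum familiar from numerical analysis \cite{hnw} and from Markov chain perturbation theory \cite{rs}, which Zhu et al.\ \cite{zhu} applied to algorithmic stability. Our contribution is to combine these ingredients into a direct proof of the theorems of \cite{kws}. None of these perturbation results is assumed below.

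\subsection{Algorithmic Stability Background}

An algorithm $\A$ maps a training set $S=(z_1,\dots,z_n)$ to a parameter $\theta\in\R^m$, whose loss on an example $z$ is $\ell(\theta,z)$. Two training sets are \emph{neighbors} if they agree outside one position. Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm.

\begin{definition}[Uniform Algorithmic Stability]\label{def:stab}
$\A$ is \emph{uniformly $\epsilon$-stable} if, for all neighbors $S,S'$ and every $z$,
\[
\E_\A\big[\ell(\A(S),z)-\ell(\A(S'),z)\big]\le\epsilon .
\]
\end{definition}

For i.i.d.\ examples, the expected difference between the population and empirical risks of such an algorithm is at most $\epsilon$ in absolute value \cite[Theorem 2.2]{hrs}.

\subsection{Nonlinear Contraction Theory Background}

Let $f:\R^m\to\R^m$ be continuously differentiable, with Jacobian $J$.

\begin{definition}[Contracting Dynamical System]\label{def:contr}
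The system $\dot x=f(x)$ is \emph{contracting} with rate $\lambda>0$ in a symmetric $C^1$ metric $M(x,t)$ if, for all $x$ and all $t\ge0$,
\begin{equation}\label{eq:contr}
\dot M+MJ+J^TM\preceq-2\lambda M,
\qquad
0\prec M_{\min}I\preceq M\preceq M_{\max}I .
\end{equation}
Here $\dot M$ is the total derivative along solutions. We write $\chi=\sqrt{M_{\max}/M_{\min}}$ for the uniform condition number of a factor $T$ in $M=T^TT$ (see Remark~\ref{rem:chi}).
\end{definition}

Let $\varphi_\tau(x)$ be the solution at time $\tau$ started from $x$, and let $\Phi_\tau(x)=\partial\varphi_\tau(x)/\partial x$. We use only textbook facts that hold for every $C^1$ vector field \cite[Chapters II and V]{hartman}. A solution can be continued as long as it stays bounded, the flow is $C^1$ in $(\tau,x)$ on its open domain, and
\begin{equation}\label{eq:flow}
\partial_\tau\Phi_\tau(x)=J(\varphi_\tau(x))\,\Phi_\tau(x),
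\qquad
\partial_\tau\varphi_\tau(x)=\Phi_\tau(x)f(x).
\end{equation}
The first identity is the differential equation differentiated in $x$. The second is $\varphi_{\tau+r}(x)=\varphi_\tau(\varphi_r(x))$ differentiated at $r=0$.

\section{Main Results}

\subsection{Stability of Contracting Optimizers}

We begin with full-batch training in continuous time. The output $\A(S)=\theta_S(t)$ is the solution at time $t$ of
\begin{equation}\label{eq:opt}
\dot\theta_S=G(\theta_S,S)=\frac1n\sum_{j=1}^n g(\theta_S,z_j),
\end{equation}
where $g$ is $C^1$ in $\theta$. The initial point, which may be random, lies in a fixed ball of diameter $C$. We assume that $\|g(\cdot,z)\|\le\xi$ and that $\ell(\cdot,z)$ is $L$-Lipschitz, for every $z$, on some set $\Omega\subseteq\R^m$ that contains the training trajectories.

\begin{theorem}[Continuous Time; {\cite[Theorem 3]{kws}}]\label{thm:cont}
Suppose that for every $S$ the system \eqref{eq:opt} is contracting with rate $\lambda$ and condition number $\chi$, in a metric that may depend on state, time and $S$. Then $\A$ is uniformly $\epsilon$-stable with
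\[
\epsilon\le\chi LCe^{-\lambda t}+\frac{2\chi L\xi}{\lambda n}.
\]
\end{theorem}

\begin{proof}
Let $S,S'$ differ in position $i$, and let $\varphi$ be the flow of $G(\cdot,S)$. Fix $x,v\in\R^m$ and put $w=\Phi_\tau(x)v$. Along the solution from $x$ we have $\dot w=Jw$, so
\[
\frac{d}{d\tau}\big(e^{2\lambda\tau}w^TMw\big)
=e^{2\lambda\tau}w^T\big(2\lambda M+\dot M+MJ+J^TM\big)w\le0 .
\]
Hence $e^{2\lambda\tau}M_{\min}\|w\|^2\le M_{\max}\|v\|^2$, that is,
\begin{equation}\label{eq:forget}
\|\Phi_\tau(x)\|\le\chi e^{-\lambda\tau}.
\end{equation}
By \eqref{eq:flow}, each solution therefore has bounded speed and exists for all $\tau\ge0$. The same holds for $S'$.

Now train on $S'$ until time $s$, and on $S$ for the remaining time $t-s$. The resulting model is
\[
h(s)=\varphi_{t-s}\big(\theta_{S'}(s)\big).
\]
With $y=\theta_{S'}(s)$, the chain rule and \eqref{eq:flow} give
\[
h'(s)=\Phi_{t-s}(y)\big[G(y,S')-G(y,S)\big]
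=\Phi_{t-s}(y)\,\frac{g(y,z_i')-g(y,z_i)}{n}.
\]
At one end, $h(t)=\theta_{S'}(t)$. At the other, $h(0)$ and $\theta_S(t)$ are the images of the two initial points under $\varphi_t$, which is $\chi e^{-\lambda t}$-Lipschitz by \eqref{eq:forget}. Thus
\[
\|\theta_{S'}(t)-\theta_S(t)\|
\le\|h(0)-\theta_S(t)\|+\int_0^t\|h'(s)\|\,ds
\le\chi Ce^{-\lambda t}+\frac{2\xi}{n}\int_0^t\chi e^{-\lambda(t-s)}\,ds .
\]
The last integral is at most $\chi/\lambda$. Multiply by $L$ and take expectations.
\end{proof}

\begin{remark}[The Meaning of $\chi$]\label{rem:chi}
Theorem 3 of \cite{kws} describes $\chi$ as a uniform bound on the condition number of $T$, and the proof of their Theorem 4 spells it out as $\sqrt{M_{\max}/M_{\min}}$. We have used that meaning. Bounding the condition number at each point separately gives the same constant for constant metrics, but in general it would make the statement false.

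To see this, take $m=1$, $z\in\{1,2\}$, $\ell(\theta,z)=z\log\cosh\theta$ and $g(\theta,z)=-z\tanh\theta$, so that $L=\xi=2$. Let $\bar z\ge1$ be the sample mean. The metric $M=\cosh^2\theta$ satisfies $\dot M+2MJ=-2\bar zM\le-2M$ and has pointwise condition number $1$. For a fixed initial point $\theta_0$, the pointwise reading would give $\epsilon\le8/n$. However, $\sinh\theta_S(t)=e^{-\bar zt}\sinh\theta_0$. For $S=(1,\dots,1)$ and $S'=(2,1,\dots,1)$, the difference of the losses at $z=2$ therefore tends to $2t/n$ as $\theta_0\to\infty$. This exceeds $8/n$ when $t>4$.
\end{remark}

\begin{remark}[The Role of $\Omega$]
The choice $\Omega=\R^m$ gives the hypotheses as first stated in \cite{kws}, and a compact $\Omega$ corresponds to their Remark 4. Allowing a smaller set matters. If $\|g\|\le\xi$ held everywhere, then \eqref{eq:forget} would give $\|x-y\|-2\xi\tau\le\chi e^{-\lambda\tau}\|x-y\|$ for all $x,y,\tau$. This fails for distant points once $\chi e^{-\lambda\tau}<1$. Our proof uses $\xi$ only along $\theta_{S'}$, so the switched runs are free to leave $\Omega$.
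\end{remark}

\begin{remark}[Removing the Transient]
The expectation in Definition~\ref{def:stab} depends only on the separate laws of $\A(S)$ and $\A(S')$. If the law of the initial point does not depend on the data, we may start both runs at the same point. The term containing $C$ then disappears.
\end{remark}

\begin{remark}[A Bound Without a Metric]
The metric served only to establish \eqref{eq:forget}. Suppose instead that solutions exist for all positive times and that $\|\Phi_\tau(x)\|\le k(\tau)$ for all $x$ and $S$, with $k$ continuous. The second half of the proof then gives
\begin{equation}\label{eq:free}
\epsilon\le LC\,k(t)+\frac{2L\xi}{n}\int_0^tk(\tau)\,d\tau .
\end{equation}
\end{remark}

\subsection{Stability of Stochastic, Contracting Optimizers}

We next switch the training set in discrete time. Let $B_0,B_1,\dots$ be i.i.d.\ mini-batches of $b$ indices, independent of the initialization. Each batch is sampled uniformly, with or without replacement. The optimizer is
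\begin{equation}\label{eq:sgd}
\theta^S_{s+1}=F_s(\theta^S_s),
\qquad
F_s(\theta)=\frac1b\sum_{j\in B_s}g(\theta,z_j),
\end{equation}
with output $\theta^S_t$ and with $C,L,\xi$ as before.

Let $M_0,M_1,\dots$ be metrics with $0\prec M_{\min}I\preceq M_s\preceq M_{\max}I$, and let $d_s(x,y)$ be the infimum of the $M_s$-lengths of paths from $x$ to $y$. Following \cite{kws}, we call \eqref{eq:sgd} \emph{contracting in expectation} with factor $\mu\in(0,1)$ if any two runs $x_s,y_s$ on $S$, with arbitrary starting points and shared batches, satisfy
\begin{equation}\label{eq:cie}
\E\,d_{s+1}(x_{s+1},y_{s+1})\le\mu\,\E\,d_s(x_s,y_s)\qquad(s\ge0).
\end{equation}

\begin{theorem}[Stochastic, Discrete Time; {\cite[Theorem 4]{kws}}]\label{thm:disc}
Suppose that for every $S$ the system \eqref{eq:sgd} is contracting in expectation with factor $\mu$ and condition number $\chi=\sqrt{M_{\max}/M_{\min}}$. Then $\A$ is uniformly $\epsilon$-stable with
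\[
\epsilon\le\chi LC\mu^t+\frac{2\chi L\xi}{(1-\mu)n}.
\]
\end{theorem}

\begin{proof}
Every path from $x$ to $y$ has $M_s$-length at least $\sqrt{M_{\min}}\|x-y\|$, and the segment has $M_s$-length at most $\sqrt{M_{\max}}\|x-y\|$. Put $\psi_s=F_{t-1}\circ\dots\circ F_s$, with $\psi_t$ the identity. This map has the same law as the first $t-s$ training steps, so iterating \eqref{eq:cie} gives, for fixed $x,y$,
\begin{equation}\label{eq:forget2}
\E\|\psi_s(x)-\psi_s(y)\|\le\chi\mu^{t-s}\|x-y\| .
\end{equation}

Run the optimizer on a neighbor $S'$ with the same batches, and switch to $S$ at step $s$ to obtain $h_s=\psi_s(\theta^{S'}_s)$. Then $h_{s+1}$ and $h_s$ are the images under $\psi_{s+1}$ of $\theta^{S'}_{s+1}$ and $F_s(\theta^{S'}_s)$. These two points are at distance at most $2\xi N_s/b$, where $N_s$ counts the occurrences of the replaced index in $B_s$ and has mean $b/n$. The pair is independent of $\psi_{s+1}$, so \eqref{eq:forget2} yields
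\[
\E\|h_{s+1}-h_s\|\le\chi\mu^{t-s-1}\,\frac{2\xi}{n}.
\]
Also $h_t=\theta^{S'}_t$, and $\E\|h_0-\theta^S_t\|\le\chi C\mu^t$ by \eqref{eq:forget2}. Sum over $0\le s<t$ and multiply by $L$.
\end{proof}

\begin{remark}[Only Differences of Updates Matter]
Both proofs use $\xi$ only through $\|g(\theta,z)-g(\theta,z')\|\le2\xi$ on $\Omega$. For stochastic gradient descent, where $g=\theta-\eta\nabla\ell$ and $\|\nabla\ell\|\le L$ on $\Omega$, we may therefore take $\xi=\eta L$.
\end{remark}

\section{Examples}

\subsection{The Best Metric for Ridge Regression}

For gradient flow on a kernel ridge regression loss, $J=-H$ with $H$ constant, symmetric and positive definite. Let $\gamma$ be the least eigenvalue of $H$. The identity metric has $\chi/\lambda=1/\gamma$. For any other contraction metric, \eqref{eq:forget} reads $e^{-\gamma\tau}\le\chi e^{-\lambda\tau}$, and integrating over $\tau\ge0$ gives $1/\gamma\le\chi/\lambda$. So the identity metric gives the best bound. This recovers Theorem 5 of \cite{kws} and extends it from constant metrics to all metrics satisfying \eqref{eq:contr}.

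\subsection{An Optimizer for Which Every Metric Is Wasteful}

The bound \eqref{eq:free} can improve on Theorem~\ref{thm:cont} by an arbitrarily large factor. For $K\ge1$ and $\|z\|\le1$, let $g(\theta,z)=A\theta+z$ with
\[
A=\begin{pmatrix}-1&0&0\\0&-K&K^2\\0&0&-K\end{pmatrix},
\qquad
\Phi_\tau=\begin{pmatrix}e^{-\tau}&0&0\\0&e^{-K\tau}&K^2\tau e^{-K\tau}\\0&0&e^{-K\tau}\end{pmatrix}.
\]
We may take $k(\tau)=e^{-\tau}+K^2\tau e^{-K\tau}$, whose integral over $[0,\infty)$ is $2$. On the other hand, every contraction metric satisfies \eqref{eq:forget}. The first diagonal entry forces $\lambda\le1$, and the off-diagonal entry at $\tau=1/K$ forces $\chi\ge K/e$. The coefficient of $2L\xi/n$ is thus at most $2$ in \eqref{eq:free}, and at least $K/e$ in Theorem~\ref{thm:cont}.

\section{Weaker Notions of Contraction}

\subsection{Contraction in a Region}

Let $U$ contain the initialization ball and be forward invariant under \eqref{eq:opt} for every $S$. Theorem~\ref{thm:cont} remains true if \eqref{eq:contr} holds only on $U$. Indeed, the derivation of \eqref{eq:forget} follows a single solution, so it is valid for $x\in U$. The estimate is then used only along $\theta_{S'}$ and on the segment between the two initial points, and both lie in $U$. No Euclidean or geodesic convexity of $U$ is needed.

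\subsection{Semi-Contraction}

If \eqref{eq:contr} holds with $\lambda=0$, the first half of the proof gives $\|\Phi_\tau\|\le\chi$ and existence for all positive times. Taking $k=\chi$ in \eqref{eq:free} yields $\epsilon\le\chi L(C+2\xi t/n)$.

\section{Concluding Remarks}

\subsection{Comparison to Earlier Proofs}\label{sec:comparison}

The earlier proofs of the Riemannian robustness theorem that we know of establish
\[
\dot Q\le-\lambda Q+\sqrt{M_{\max}}\,\|d\|,
\]
where $d$ is the disturbance and $Q$ is the Riemannian length of a moving path between the two trajectories. The briefest accounts state this in the language of virtual displacements; see \cite[Section 3.7]{ls} and \cite[Lemma 1]{bs}. A complete proof must specify the path, and two choices are in use.

\begin{itemize}
\item \emph{A minimizing geodesic}, as in \cite[Proposition 1]{zhang}, which \cite{kws} cites. This needs the existence of minimizing geodesics and the first variation formula. It also differentiates a distance that need not be smooth.

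\item \emph{A family of forced systems} $\dot q=f(q)+\sigma d(t)$ with $0\le\sigma\le1$, as in \cite[Section 2]{tcs} and, for general inputs, \cite{zamani}. This is the simplest complete route we know of in that literature. It needs the existence of the forced solutions and their differentiability in $\sigma$. One then applies Cauchy--Schwarz to an inhomogeneous variational equation and differentiates $\sqrt{w^TMw}$, with separate care where $w=0$.
\end{itemize}

Both routes finish by solving the differential inequality and converting $Q$ back to Euclidean distance. The proof of Theorem~\ref{thm:cont} shares with them the derivative of $w^TMw$, but needs it only for the undisturbed system, where its sign suffices. Everything else is replaced by the formula for $h'(s)$ and the mean value inequality.

In discrete time, \cite{kws} splits according to whether the batch contains the replaced example, and applies contraction conditionally in each case. The proof of Theorem~\ref{thm:disc} has no cases and uses only the unconditional hypothesis \eqref{eq:cie}.

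\subsection{Future Directions}

By \eqref{eq:free}, stability of order $1/n$, uniformly in time, follows from data-independent initialization and any integrable decay of the sensitivity $\Phi_\tau$. It would be interesting to find learning problems in which this decay is polynomial once $\Phi_\tau$ is restricted to the directions $g(\cdot,z')-g(\cdot,z)$, which are the only ones that enter $h'(s)$.

\begin{thebibliography}{99}

\bibitem{alekseev} V.~M. Alekseev. An estimate for the perturbations of the solutions of ordinary differential equations (in Russian). \emph{Vestnik Moskov. Univ. Ser. I Mat. Meh.}, no.~2, 28--36, 1961.

\bibitem{bs} G.~D. Bousquet and J.-J.~E. Slotine. A contraction based, singular perturbation approach to near-decomposability in complex systems. arXiv:1512.08464, 2015.

\bibitem{be} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2:499--526, 2002.

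\bibitem{brauer} F. Brauer. Perturbations of nonlinear systems of differential equations. \emph{J. Math. Anal. Appl.}, 14:198--206, 1966.

\bibitem{dms} P. Del Moral and S.~S. Singh. Backward It\^o--Ventzell and stochastic interpolation formulae. arXiv:1906.09145, 2019.

\bibitem{fabiani} F. Fabiani. Generalization as a robust performance property of learning-enabled dynamical systems. arXiv:2608.30431, 2026.

\bibitem{hnw} E. Hairer, S.~P. N{\o}rsett and G. Wanner. \emph{Solving Ordinary Differential Equations I}, 2nd edition. Springer, 1993.

\bibitem{hrs} M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.

\bibitem{hartman} P. Hartman. \emph{Ordinary Differential Equations}. Wiley, 1964.

\bibitem{kws} L. Kozachkov, P.~M. Wensing and J.-J. Slotine. Generalization in supervised learning through Riemannian contraction. arXiv:2201.06656, 2022. Journal version: Generalization as dynamical robustness: the role of Riemannian contraction in supervised learning. \emph{Trans. Mach. Learn. Res.}, 2023.

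\bibitem{ls} W. Lohmiller and J.-J.~E. Slotine. On contraction analysis for non-linear systems. \emph{Automatica}, 34(6):683--696, 1998.

\bibitem{ps} C. Pehle and J.-J. Slotine. Riemannian optimization in modular systems. arXiv:2603.03610, 2026.

\bibitem{pham} Q.-C. Pham. An elementary proof of the contraction theorem. Note, 2007. \url{https://www.normalesup.org/~pham/docs/contraction-proof.pdf}.

\bibitem{rs} D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli}, 24(4A):2610--2639, 2018.

\bibitem{tb} G. Thoppe and V.~S. Borkar. A concentration bound for stochastic approximation via Alekseev's formula. arXiv:1506.08657, 2015.

\bibitem{tcs} H. Tsukamoto, S.-J. Chung and J.-J. Slotine. Contraction theory for nonlinear stability analysis and learning-based control: a tutorial overview. \emph{Annu. Rev. Control}, 52:135--169, 2021.

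\bibitem{yc} R. Yang and P. Chaudhari. The dynamics of generalization in deep learning. arXiv:2504.16450, 2025.

\bibitem{zamani} M. Zamani, N. van de Wouw and R. Majumdar. Backstepping controller synthesis and characterizations of incremental stability. arXiv:1207.0030, 2012.

\bibitem{zhang} T. Zhang, S. Tu, N.~M. Boffi, J.-J.~E. Slotine and N. Matni. Adversarially robust stability certificates can be sample-efficient. arXiv:2112.10690, 2021.

\bibitem{zhu} L. Zhu, M. G\"urb\"uzbalaban, A. Raj and U. \c{S}im\c{s}ekli. Uniform-in-time Wasserstein stability bounds for (noisy) stochastic gradient descent. arXiv:2305.12056, 2023.

\end{thebibliography}

\end{document}
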